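# LOW-RANK RECOVERY FOR ANY TRACE-NORM RIP-1 MAP OF SMALL DISTORTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The RIP-1 asks a measurement matrix to preserve the $\ell_1$ norm of sparse vectors. With a small enough constant, it is all that Sequential Sparse Matching Pursuit (SSMP) needs. We study its matrix analogue: a linear map between matrices that preserves the trace norm of low-rank inputs up to a factor $1-\epsilon$. For every $\epsilon>0$, nuclear norm minimization can fail under this condition, even on a noiseless rank-one signal. Nevertheless, if $\epsilon$ is below an absolute constant and the condition holds up to a large enough constant multiple of $k$, we robustly recover every rank-$k$ matrix in polynomial time. The algorithm combines a spectral filter with the noncommutative Grothendieck inequality. We also show that SSMP, given an oracle for the best rank-one update, succeeds at order $O_\epsilon(k)$ for every $\epsilon<1/2$ and can fail for every $\epsilon>1/2$.

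**Index Terms**— Low-rank recovery, RIP-1, trace norm, Grothendieck inequality

## 1. INTRODUCTION

In sparse recovery we observe $b=Ax+\mu$ for a $k$-sparse vector $x$, and we want an estimate whose error is proportional to the noise $\mu$. Price [1] showed that SSMP [2] achieves this in $\ell_1$ for every matrix satisfying the RIP-1 [3] with order $O(k)$ and constant $1/10$. His proof uses only the geometry of $\ell_1$.

We ask whether that geometry has to be commutative. Replace sparsity by rank, and let $\|X\|_1$ denote the trace (or nuclear) norm, the sum of the singular values of $X$.

**Definition 1.1.** *A linear map $A:\mathbb R^{n\times n}\to\mathbb R^{m\times m}$ has the $(k,\epsilon)$ trace RIP-1 if every $X$ of rank at most $k$ satisfies*
$$(1-\epsilon)\|X\|_1\le\|AX\|_1\le\|X\|_1 .$$

Up to scaling, the usual RIP-1 is this condition for maps between diagonal matrices. The output cannot be a vector with the $\ell_1$ norm, because embedding the $k\times k$ trace norm linearly in $\ell_1$ requires distortion $\Omega(\sqrt k)$ [4]. With matrix outputs, random maps $X\mapsto\sum_jG_jXG_j^*$ satisfy the definition using $m^2=O_\epsilon(nk)$ measurements, which is the optimal order (Proposition 6.1). They play the role of expanders. A general trace RIP-1 map need not be given in this form, or even preserve positivity.

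Our main result is that Definition 1.1 alone permits efficient recovery.

**Theorem 1.2.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds. Let $A$ have the $(ck,\epsilon_0)$ trace RIP-1, let $X$ have rank at most $k$, and let $\mu\in\mathbb R^{m\times m}$. From $(A,AX+\mu,k,T)$ one can compute, in time $\mathrm{poly}(n,m,T)$, a matrix $\widehat X$ of rank at most $k$ with*
$$\|\widehat X-X\|_1\le2^{-T}\|X\|_1+O(\|\mu\|_1).\tag{1}$$

Time is counted in arithmetic operations, with eigendecomposition as a primitive. Our $\epsilon_0$ is very small and our $c$ is very large.

Let $H_k(X)$ be the best rank-$k$ approximation of $X$. By the triangle inequality, $A$ is a contraction on all matrices. So for $X$ of any rank we may treat $A(X-H_k(X))$ as noise, and (1) holds with an extra term $O(\|X-H_k(X)\|_1)$.

The standard convex program does not give Theorem 1.2.

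**Theorem 1.3.** *For every $k$ and $\epsilon\in(0,1)$ there are a map $A$ with the $(k,\epsilon)$ trace RIP-1 and a rank-one $X$ such that the unique minimizer of $\|X'\|_1$ subject to $AX'=AX$ has $\|X'-X\|_1>\|X\|_1$.*

SSMP does extend to matrices, and we can locate its threshold. However, its step must now search over all rank-one matrices, which we do not know how to do efficiently.

**Theorem 1.4.** *For every $\epsilon<1/2$ there is a $c$ such that, under the $(ck,\epsilon)$ trace RIP-1, SSMP with optimal rank-one updates achieves (1) for all $X$ of rank at most $k$, with a constant depending on $\epsilon$. For every $\epsilon\in(1/2,1)$ and all large $k$, it can fail on a noiseless input even if the trace RIP-1 holds at every order.*

The positive part also holds for sparse vector signals and single-coordinate updates. In particular, it raises the constant $1/10$ of [1] to any $\epsilon<1/2$.

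### 1.1. Related work.

The usual isometry conditions for low-rank recovery compare the measurements with the Frobenius norm of $X$ [5, 6]. Like the null space property [7], they yield recovery by nuclear norm minimization. By Theorem 1.3, those guarantees do not cover Definition 1.1.

The closest work is by Khajehnejad, Oymak and Hassibi [8], who introduced rank expanders of the form $\sum_jG_jXG_j^*$. Their decoder is for noiseless data. It recovers all low-rank positive semidefinite matrices, and any fixed low-rank symmetric matrix with high probability over Gaussian $G_j$.

In quantum information, random channels are known to compress while preserving the trace distance of a fixed pair of low-rank states [9], or of all pure states [10]. Hayden and Penington [11] treat all subspaces of a given dimension, using shared randomness and a decoder that is told the subspace. We know of no earlier polynomial-time recovery algorithm under Definition 1.1 alone.

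We use the rounding algorithm of Naor, Regev and Vidick [12] as a black box. Alternating subspace selection with regression is familiar from ADMiRA [13]. Lemma 4.2 is a stable form of the disjointness criterion behind Yeadon's theorem [14], and Lemma 4.3 is in the spirit of Haagerup's second-order arguments [15]. The factorization in Lemma 4.4 resembles the smoothing of Datta and Renner [16]. Theorem 1.3 uses the embezzlement idea of van Dam and Hayden [17].

## 2. ALGORITHMS

We write $Z^*$ for the transpose, $|Z|=(Z^*Z)^{1/2}$, and $\langle M,Z\rangle=\operatorname{tr}M^*Z$. The Frobenius and operator norms are $\|\cdot\|_2$ and $\|\cdot\|$. Projections are orthogonal, and $P^\perp=I-P$.

Every square matrix can be written $Z=|Z^*|^{1/2}O|Z|^{1/2}$ with $O$ orthogonal. Hence projections $P,Q$ satisfy
$$\|PZQ\|_1^2\le\operatorname{tr}P|Z^*|\cdot\operatorname{tr}Q|Z|.\tag{2}$$
If $(P_i)$ and $(Q_i)$ are each a family of mutually orthogonal projections, we have the pinching inequality
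$$\Big\|\sum_iP_iZQ_i\Big\|_1=\sum_i\|P_iZQ_i\|_1\le\|Z\|_1.\tag{3}$$

Both of our algorithms use the loop of [2].

> **procedure** RECOVER($A,b,k,T$)
>  $\widehat X\leftarrow0$
>  **repeat** $T$ times
>   **for** $a\leftarrow1,\dots,r$ **do**
>    $W\leftarrow$ an update for the residual $R=b-A\widehat X$
>    $\widehat X\leftarrow\widehat X+W$
>   $\widehat X\leftarrow H_k(\widehat X)$
>  **return** $\widehat X$
>
> **Algorithm 2.1:** The outer loop.

For SSMP, $r=O_\epsilon(k)$ and $W$ minimizes $\|R-AW\|_1$ over matrices of rank at most one. For Theorem 1.2, $r=O(1)$ and $W=\mathrm{STEP}(A,R,s)$ with $s=\min(n,2k\cdot4^{a-1})$. The procedure STEP has three ingredients.

**Profiles.** Let $J=\lfloor\log_2s\rfloor+1$. A *profile* is an $n\times n$ matrix $D=\operatorname{diag}(w_1,\dots,w_s,0,\dots,0)$ with $w_i=\nu_j/(J2^j)$ for $2^j\le i<2^{j+1}$. Here $\nu_0,\dots,\nu_{J-1}$ are nonnegative integers with sum at most $5J$. There are at most $\binom{6J}{J}\le(2s)^6$ profiles, each of trace at most $5$.

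**The filter.** Fix an integer $h\ge1$, which will be an absolute constant. Given $R,S\in\mathbb R^{m\times m}$, put
$$\alpha=|R^*|-|S^*|,\qquad\beta=|S|-|R|.$$
For $i\in\mathbb Z$, let $P_i^\pm$ and $Q_i^\pm$ be the spectral projections of $\pm\alpha$ and $\pm\beta$, respectively, for the interval $[2^i,2^{i+1})$. The *filter* of $(R,S)$ is the linear map $\mathcal B=\mathcal B_++\mathcal B_-$, where
$$\mathcal B_\pm Z=\sum_{|i-j|\le h}P_i^\pm ZQ_j^\pm .$$
In the eigenbases of $\alpha$ and $\beta$, it keeps the entries whose row and column eigenvalues have the same sign and comparable size.

**Norm maximization.** By [12, Theorem 1], there are an absolute constant $c_0\in(0,1]$ and a polynomial-time algorithm with the following guarantee. Given a bilinear form on $\mathbb R^{m\times m}$, it finds orthogonal $U,V$ attaining at least $c_0$ times the maximum over all orthogonal pairs.

For a linear map $\Phi$ with $N=\max_{\|G\|_2\le1}\|\Phi G\|_1$, apply this to $\langle\Phi^*U,\Phi^*V\rangle$, whose maximum is $N^2$. We get $\|\Phi^*U\|_2\ge c_0N$. So the unit vector $G$ in the direction of $\Phi^*U$ has $\|\Phi G\|_1\ge c_0N$.

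> **procedure** STEP($A,R,s$) ▷ scaled so that $\|R\|_1=1$; return $0$ if $R=0$
>  $E\leftarrow$ the projection onto the first $s$ coordinates
>  **for** each profile $D$ **do**
>   $\mathcal B\leftarrow$ the filter of $(R,AD)$
>   $G\leftarrow$ a $c_0$-approximate maximizer of $\|\mathcal BA(GD^{1/2})\|_1$ over $\|G\|_2^2\le2$
>   $F\leftarrow$ the projection onto $\operatorname{range}(E)+\operatorname{range}(GD^{1/2})$
>   $W_D\leftarrow\arg\min\{\|R-AW\|_1:F^\perp WE^\perp=0\}$, to additive error $\epsilon_0$
>  **return** whichever of $0$ and the $W_D$ minimizes $\|R-AW\|_1$
>
> **Algorithm 2.2:** The filtered step.

The minimization is a semidefinite program, and each $W_D$ has rank at most $3s$.

To see the idea, suppose $R\approx AY$ with $Y=\sum y_iu_iv_i^*$. The matrix $\sum y_iu_ie_i^*$ takes its columns from the unknown $Y$ and its rows from the known $D$. Adding a small multiple of it, with a random sign, changes the expected norm of either one only to second order. A matrix whose rows and columns are orthogonal to those of $Y$ changes $\|Y\|_1$ at the full first-order rate.

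These are statements about norms of low-rank matrices, so $A$ nearly preserves them. In Section 4 we show that the filter turns the difference into a *linear* test.

## 3. PROGRESS OF THE RANK-ONE STEP

For vectors with $z=\sum x_i$ one has
$$\sum_i(\|z\|_1-\|z-x_i\|_1)\ge2\|z\|_1-\sum_i\|x_i\|_1,$$
which underlies Lemma 3.1 of [1]. For three terms this is Hlawka's inequality, which fails in the trace norm [18]. We obtain a substitute by taking shorter steps.

**Lemma 3.1.** *Let $Z=\sum_iX_i$ with $\sum_i\|X_i\|_1\le(2-\gamma)\|Z\|_1$, where $0<\gamma\le1$. Then for $t=\gamma^2/128$,*
$$\sum_i\big(\|Z\|_1-\|Z-tX_i\|_1\big)\ge\frac{t\gamma}2\|Z\|_1 .$$

*Proof.* After scaling and multiplying by an orthogonal matrix, assume $Z\succeq0$ and $\operatorname{tr}Z=1$. Factor $X_i=B_iC_i^*$ with $\|B_i\|_2^2=\|C_i\|_2^2=\|X_i\|_1$. Since $Z$ is symmetric,
$$\Delta:=\tfrac12\sum_i(B_iB_i^*+C_iC_i^*)-Z=\tfrac12\sum_i(B_i-C_i)(B_i-C_i)^*\succeq0,$$
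and $\operatorname{tr}\Delta\le1-\gamma$.

Put $L=4/\gamma$, $F=LZ+\Delta$ and $K=\Delta F^\dagger$, where $\dagger$ is the pseudoinverse. Then $\sum_i(B_iB_i^*+C_iC_i^*)\preceq2F$ and $KFK^*=\Delta F^\dagger\Delta\preceq\Delta$. Hence
$$\sum_i\big(\|KB_i\|_2^2+\|KC_i\|_2^2\big)\le2(1-\gamma),\qquad\operatorname{tr}KZK^*\le1/L.\tag{4}$$
Also $(I-K)B_i=Z^{1/2}B_i'$ for $B_i'=LZ^{1/2}F^\dagger B_i$, and
$$\|B_i'\|^2\le2L^2\|Z^{1/2}F^\dagger Z^{1/2}\|\le2L.$$
Defining $C_i'$ likewise, we get
$$X_i=KX_iK^*+Z^{1/2}B_i'C_i^*+KB_iC_i'^*Z^{1/2}.$$

Choose $M_i$ with $\|M_i\|\le1$ and $\langle M_i,Z-tX_i\rangle=\|Z-tX_i\|_1$. Set $E_i=I-M_i$ and $a_i=\langle E_i,Z\rangle$, so that
$$\|Z-tX_i\|_1=1-a_i-t\operatorname{tr}X_i+t\langle E_i,X_i\rangle .$$
Both $E_i^*E_i$ and $E_iE_i^*$ are at most $E_i+E_i^*$. So $\|E_iZ^{1/2}\|_2^2$ and $\|Z^{1/2}E_i\|_2^2$ are at most $2a_i$, and
$$\begin{aligned}t\langle E_i,X_i-KX_iK^*\rangle&\le2t\sqrt{La_i}\,(\|C_i\|_2+\|KB_i\|_2)\\&\le a_i+2t^2L(\|C_i\|_2^2+\|KB_i\|_2^2).\end{aligned}$$
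By (4),
$$\sum_i\langle E_i,KX_iK^*\rangle\le\operatorname{tr}KZK^*+\sum_i\|KX_iK^*\|_1\le1/L+1-\gamma.$$
Summing over $i$,
$$\sum_i(\|Z-tX_i\|_1-1)\le-t+t(1/L+1-\gamma)+8t^2L=-t\gamma/2.\qquad\square$$

**Lemma 3.2.** *Let $A$ have the $(s,\epsilon)$ trace RIP-1 with $\epsilon<1/2$, and define $\gamma$ by $1/(1-\epsilon)=2-2\gamma$. Let $R=AY+\mu$, where $\operatorname{rank}Y\le s$ and $\|\mu\|_1\le\frac\gamma4\|R\|_1$. Then some $W$ of rank at most one has*
$$\|R-AW\|_1\le\Big(1-\frac{\gamma^3}{512s}\Big)\|R\|_1 .$$

*Proof.* Let $Y_1,\dots,Y_s$ be the terms of a singular value decomposition of $Y$. Put $X_i=AY_i$ and $X_0=\mu$. Then
$$\sum_{i=0}^s\|X_i\|_1\le(2-2\gamma)(\|R\|_1+\|\mu\|_1)+\|\mu\|_1\le(2-\gamma)\|R\|_1 .$$
In Lemma 3.1, the term $i=0$ contributes at most $t\|\mu\|_1\le\frac{t\gamma}4\|R\|_1$. So some $i\ge1$ contributes at least $\frac{t\gamma}{4s}\|R\|_1$. Take $W=tY_i$. □

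If $Y$ is diagonal, each $Y_i$ can be taken to be a single coordinate. This gives the version for vector signals.

## 4. PROGRESS OF THE FILTERED STEP

Below, $\mathbb E$ averages over the sign $\pm$.

**Definition 4.1.** *Matrices $R,S$ are $\eta$-disjoint if*
$$\mathbb E\|R\pm S\|_1\ge\|R\|_1+\|S\|_1-\eta.$$
*A matrix $Z$ is $\eta$-tangent to $S$ if, for all $t>0$,*
$$\mathbb E\|S\pm tZ\|_1\le\|S\|_1+t^2+\eta.$$

Each condition tells us where the matrices are supported.

**Lemma 4.2.** *Let $R,S$ be $\eta$-disjoint, and let $\Pi$ project onto the positive eigenspace of $|R^*|-|S^*|$. Then $\operatorname{tr}\Pi^\perp|R^*|+\operatorname{tr}\Pi|S^*|\le2\eta$.*

*Proof.* Choose $M_\pm$ with $\|M_\pm\|\le1$ and $\langle M_\pm,R\pm S\rangle=\|R\pm S\|_1$. Let $U=(M_++M_-)/2$ and $V=(M_+-M_-)/2$. Then $UU^*+VV^*\preceq I$ and
$$\langle U,R\rangle+\langle V,S\rangle\ge\|R\|_1+\|S\|_1-\eta.$$
By Cauchy–Schwarz, $2\langle U,R\rangle\le\operatorname{tr}UU^*|R^*|+\|R\|_1$, and similarly for $V,S$. Therefore $H=UU^*$ satisfies
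$$\operatorname{tr}(I-H)|R^*|+\operatorname{tr}H|S^*|\le2\eta.$$
Over $0\preceq H\preceq I$, the left side is smallest at $H=\Pi$. □

**Lemma 4.3.** *If $Z$ is $\eta$-tangent to $S$, then all projections $P,Q$ satisfy*
$$\|PZQ\|_1\le3\sqrt{\eta+\operatorname{tr}P|S^*|+\operatorname{tr}Q|S|}.$$

*Proof.* Let $p=\operatorname{tr}P|S^*|+\operatorname{tr}Q|S|$, and write $S=O|S|$ with $O$ orthogonal. By (2),
$$\|P^\perp SQ^\perp\|_1\ge\langle O,P^\perp SQ^\perp\rangle=\|S\|_1-p+\langle O,PSQ\rangle\ge\|S\|_1-\tfrac32p.$$
By (3) and the triangle inequality,
$$\mathbb E\|S\pm tZ\|_1\ge\|P^\perp SQ^\perp\|_1+t\|PZQ\|_1.$$
Thus $t\|PZQ\|_1\le t^2+\eta+\frac32p$. Now optimize over $t$. □

The next lemma is the main step. Its constants do not depend on the dimension.

**Lemma 4.4.** *Let $\eta=4^{-h}$, and let $R,S,Z$ have trace norm at most $5$. Suppose $R,S$ are $\eta$-disjoint and $Z$ is $\eta$-tangent to $S$. Let $\mathcal B$ be the filter of $(R,S)$.*

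*(a) If $Z$ is $\eta$-tangent to $R$, then $\|Z-\mathcal BZ\|_1=O(h2^{-h/16})$.*

*(b) If $R,Z$ are $\eta$-disjoint, then $\|\mathcal BZ\|_1=O(h2^{-h/16})$.*

*Proof.* Let $P^\pm=\sum_iP_i^\pm$ and $P^0=I-P^+-P^-$, and define $Q^\pm,Q^0$ likewise. Apply Lemma 4.2 to $(R,S)$, to $(S,R)$, and to their transposes:
$$\operatorname{tr}(P^+)^\perp|R^*|,\ \ \operatorname{tr}(P^-)^\perp|S^*|,\ \ \operatorname{tr}(Q^+)^\perp|S|,\ \ \operatorname{tr}(Q^-)^\perp|R|\ \le\ 2\eta.\tag{5}$$

By Lemma 4.3, tangency to $S$ gives $\|P^aZQ^b\|_1=O(\sqrt\eta)$ when $a\ne-$ and $b\ne+$. In case (a), tangency to $R$ gives the same bound when $a\ne+$ and $b\ne-$. This covers every block except $(+,+)$ and $(-,-)$.

Transposing $R,S,Z$ preserves all hypotheses and exchanges those two blocks, as well as $\mathcal B_+$ and $\mathcal B_-$. So with $Z_+=P^+ZQ^+$, it suffices to bound $\|Z_+-\mathcal B_+Z_+\|_1$ in case (a) and $\|\mathcal B_+Z_+\|_1$ in case (b).

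*Factoring $Z_+$.* Let $\rho,\sigma$ be the positive parts of $\alpha,\beta$. Both have trace at most $5$. Put $\lambda=\rho$ in case (a), and $\lambda=P^+|Z^*|P^+$ in case (b). For all projections $P\preceq P^+$ and $Q\preceq Q^+$, we claim
$$\|PZ_+\|_1=O\big(\sqrt{\eta+\operatorname{tr}P\lambda}\big),\qquad\|Z_+Q\|_1=O\big(\sqrt{\eta+\operatorname{tr}Q\sigma}\big).\tag{6}$$
The second bound is Lemma 4.3 for $S$. Indeed, (5) gives $\operatorname{tr}P^+|S^*|\le2\eta$ and
$$\operatorname{tr}Q|S|=\operatorname{tr}Q\sigma+\operatorname{tr}Q|R|\le\operatorname{tr}Q\sigma+2\eta.$$
In case (a), the first bound follows in the same way from tangency to $R$. In case (b), it follows from (2).

Let $L=2^{h/4}$. Let $\Gamma$ be the positive part of $|Z_+^*|-L\lambda$, and let $P\preceq P^+$ project onto its range. Then $L\operatorname{tr}P\lambda\le\operatorname{tr}P|Z_+^*|\le5$, so (6) gives
$$\operatorname{tr}\Gamma\le\operatorname{tr}P|Z_+^*|\le\|PZ_+\|_1=O(L^{-1/2}).$$
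Whenever $MM^*\preceq UU^*$, we have $M=UC$ for some $C$ with $\|C\|\le1$. Apply this to $|Z_+^*|\preceq L\lambda+\Gamma$ with $U=[\sqrt L\lambda^{1/2},\ \Gamma^{1/2}]$, and then repeat the argument on the right. We obtain
$$|Z_+^*|^{1/2}=\sqrt L\lambda^{1/2}C_1+N_1,\qquad|Z_+|^{1/2}=\sqrt LC_2\sigma^{1/2}+N_2,$$
with $\|C_i\|\le1$ and $\|N_i\|_2=O(L^{-1/4})$. The left sides have Frobenius norm at most $\sqrt5$. Substituting in $Z_+=|Z_+^*|^{1/2}O|Z_+|^{1/2}$ therefore yields
$$Z_+=L\lambda^{1/2}C\sigma^{1/2}+N,\qquad\|C\|\le1,\quad\|N\|_1=O(2^{-h/16}).\tag{7}$$

Write $\mathcal D_\ell M=\sum_jP^+_{j+\ell}MQ^+_j$, so that $\mathcal B_+=\sum_{|\ell|\le h}\mathcal D_\ell$. By (3), each $\mathcal D_\ell$ contracts the trace norm. Hence $N$ contributes $O(h2^{-h/16})$ in both cases. It remains to handle the first term of (7).

*Case (a).* The block $P_i^+\rho^{1/2}C\sigma^{1/2}Q_j^+$ has operator norm at most $2^{(i+j)/2+1}$. Its rank is at most that of $P_i^+$ and that of $Q_j^+$. Moreover,
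$$\sum_i2^i\operatorname{rank}P_i^+\le5,\qquad\sum_j2^j\operatorname{rank}Q_j^+\le5.$$
Using the first sum for $\ell\ge0$ and the second for $\ell<0$,
$$\|\mathcal D_\ell(\rho^{1/2}C\sigma^{1/2})\|_1\le10\cdot2^{-|\ell|/2}.$$
The filter discards exactly the terms with $|\ell|>h$. These contribute $O(L2^{-h/2})=O(2^{-h/4})$.

*Case (b).* Let $\Pi$ be the projection of Lemma 4.2 for the pair $(R,Z)$. Since $\rho\preceq P^+|R^*|P^+$,
$$\|\rho^{1/2}\Pi^\perp\|_2\le\big\||R^*|^{1/2}\Pi^\perp\big\|_2+\big\||R^*|^{1/2}(P^+)^\perp\big\|_2=O(\sqrt\eta).$$
Also $\|\Pi|Z^*|^{1/2}\|_2\le\sqrt{2\eta}$ and $\rho^{1/2}\lambda\rho^{1/2}=\rho^{1/2}|Z^*|\rho^{1/2}$. Inserting $\Pi+\Pi^\perp$ gives
$$\|\rho^{1/2}\lambda^{1/2}\|_1=\big\|\rho^{1/2}|Z^*|^{1/2}\big\|_1=O(\sqrt\eta).$$
By the definition of the spectral projections,
$$\|P_i^+\lambda^{1/2}C\sigma^{1/2}Q_j^+\|_1\le2^{(j+1-i)/2}\|P_i^+\rho^{1/2}\lambda^{1/2}CQ_j^+\|_1 .$$
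So (3) gives $\|\mathcal D_\ell(\lambda^{1/2}C\sigma^{1/2})\|_1=O(2^{h/2}\sqrt\eta)$ for $|\ell|\le h$. The retained terms contribute $O(hL2^{h/2}\sqrt\eta)=O(h2^{-h/4})$. □

Now fix $h$ so large that both bounds in Lemma 4.4 are at most $c_0/4$. Put $\eta=4^{-h}$ and $\epsilon_0=\eta/20$.

**Lemma 4.5.** *Let $A$ have the $(4s,\epsilon_0)$ trace RIP-1, with $s\le n$. Let $R=AY+\mu$, where $\operatorname{rank}Y\le s$ and $\|\mu\|_1\le\epsilon_0\|R\|_1$. Then $W=\mathrm{STEP}(A,R,s)$ satisfies*
$$\|R-AW\|_1\le(1-\eta/4)\|R\|_1.$$

*Proof.* Scale so that $\|R\|_1=1$. Then $1-\epsilon_0\le\|Y\|_1\le1+3\epsilon_0\le2$. Let $Y=\sum_{i\le s}y_iu_iv_i^*$ be a singular value decomposition with $y_1\ge y_2\ge\cdots$.

Monotonicity gives $\sum_j2^jy_{2^j}\le2\|Y\|_1\le4$. So $\nu_j=\lceil J2^jy_{2^j}\rceil$ defines a profile $D$ with $w_i\ge y_i$ for all $i$. Consider this iteration of STEP, with its $\mathcal B$, $G$ and $F$, and let $S=AD$.

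We claim that $\|F^\perp YE^\perp\|_1\le1-\eta/2$. This proves the lemma: the matrix $Y-F^\perp YE^\perp$ is feasible in the minimization, so
$$\|R-AW_D\|_1\le1-\eta/2+2\epsilon_0\le1-\eta/4.$$
Suppose the claim is false. We check the hypotheses of Lemma 4.4.

*Disjointness.* Let $V$ be $D$ or $GD^{1/2}$. Then $V=FVE$ and $\|V\|_1\le5$. By (3),
$$\mathbb E\|Y\pm V\|_1\ge\|F^\perp YE^\perp\|_1+\mathbb E\|FYE\pm V\|_1\ge1-\eta/2+\|V\|_1.$$
Since $Y\pm V$ has rank at most $2s$,
$$\mathbb E\|R\pm AV\|_1\ge1+\|V\|_1-\eta/2-7\epsilon_0\ge1+\|AV\|_1-\eta .$$
Thus $R$ is $\eta$-disjoint from both $S$ and $A(GD^{1/2})$.

*Tangency to $S$.* For any $G'$ with $\|G'\|_2^2\le2$,
$$\mathbb E\|(D^{1/2}\pm tG')D^{1/2}\|_1\le\tfrac12\big(\mathbb E\|D^{1/2}\pm tG'\|_2^2+\|D^{1/2}\|_2^2\big)\le\|D\|_1+t^2 .$$
Since $\|D\|_1\le\|S\|_1+5\epsilon_0$, the matrix $A(G'D^{1/2})$ is $\eta$-tangent to $S$. Its trace norm is at most $\sqrt{10}$.

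*Tangency to $R$.* Let $G_0=\sum_{y_i>0}y_iw_i^{-1/2}u_ie_i^*$. Then $\|G_0\|_2^2\le\|Y\|_1\le2$ and $G_0D^{1/2}=\sum_iy_iu_ie_i^*$. The matrix $Z_0=A(G_0D^{1/2})$ has $\|Z_0\|_1\ge(1-\epsilon_0)^2\ge3/4$. It is $\eta$-tangent to $R$, because
$$\begin{aligned}\mathbb E\|R\pm tZ_0\|_1&\le\epsilon_0+\sum_iy_i\,\mathbb E\|v_i\pm te_i\|_2\\&\le\epsilon_0+\|Y\|_1\sqrt{1+t^2}\le1+4\epsilon_0+t^2 .\end{aligned}$$

Lemma 4.4(a) now gives $\|\mathcal BZ_0\|_1\ge1/2$. The approximate maximizer therefore has $\|\mathcal BA(GD^{1/2})\|_1\ge c_0/2$. But Lemma 4.4(b) bounds this quantity by $c_0/4$, a contradiction. □

## 5. ANALYSIS OF THE OUTER LOOP

The remaining argument follows [1]. Neither update ever increases the residual.

For SSMP, the error $X-\widehat X$ has rank at most $2k+a$ at inner step $a$. By Lemma 3.2, that step shrinks the residual by a factor $1-\gamma^3/(512(2k+a))$, unless the residual is already at most $4\|\mu\|_1/\gamma$. The product of these factors is at most $1/8$ for some $r=O_\epsilon(k)$.

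For the filtered step, the error has rank at most $2k\cdot4^{a-1}$ before step $a$. By Lemma 4.5, that step shrinks the residual by a factor $1-\eta/4$, unless the residual is already at most $\|\mu\|_1/\epsilon_0$. Choose a constant $r$ with $(1-\eta/4)^r\le1/8$, and let $c=2\cdot4^r$.

In either case, an inner loop starting at $\widehat X$ ends at some $X'$ with $\operatorname{rank}(X'-X)\le ck$ and
$$\|b-AX'\|_1\le\tfrac18\|b-A\widehat X\|_1+O(\|\mu\|_1).$$
The matrix $H_k(X')$ is at least as close to $X'$ in trace norm as $X$ is. Using $1-\epsilon\ge1/2$, we get
$$\begin{aligned}\|H_k(X')-X\|_1&\le2\|X'-X\|_1\\&\le4\big(\|b-AX'\|_1+\|\mu\|_1\big)\\&\le\tfrac12\|\widehat X-X\|_1+O(\|\mu\|_1).\end{aligned}$$
Iterating $T$ times proves (1).

The filtered algorithm makes $O(T)$ calls to STEP, each with $O(k^6)$ profiles. Every regression needs only constant accuracy, and $A$ is nearly isometric on its feasible subspace. So the running time is polynomial. This proves Theorem 1.2 and the first half of Theorem 1.4.

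## 6. EXAMPLES

### 6.1. Random maps.

**Proposition 6.1.** *For every $\epsilon\in(0,1)$ there is an integer $C$ such that the following holds. Let $k\le n$, $d=\lceil\sqrt{n/k}\rceil$ and $m=Ckd$. Let $G_1,\dots,G_d\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries. With probability $1-e^{-\Omega(n)}$, a scalar multiple of $AX=\frac1d\sum_jG_jXG_j^*$ has the $(k,\epsilon)$ trace RIP-1.*

Any trace RIP-1 map of order $k$ is injective on the matrices supported on $k$ fixed columns, so $m^2\ge nk$ is necessary.

*Proof.* Call a matrix with orthonormal columns a *frame*. For a frame $U=[u_1,\dots,u_r]$, let $G(U)$ be the $m\times rd$ matrix with columns $G_ju_i$, ordered by $i$. Fix a small $\delta>0$, and take $C$ large in terms of $\delta$.

We first show, by a net argument like that of [8], that for all $r\le k$ every $G(U)$ is within Frobenius distance $4\delta\sqrt{rd}$ of a frame. For fixed $U$, this distance is at most $\|G(U)^*G(U)-I\|_2$. Its mean is therefore at most $\sqrt{rd(rd+1)/m}\le\delta\sqrt{rd}$. By Gaussian concentration, it exceeds $2\delta\sqrt{rd}$ with probability at most
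$$e^{-\delta^2rdm/2}\le e^{-\delta^2Cnr/2}.$$
Take a union bound over $r$ and over a $\delta\sqrt r$-net of frames of size $(3/\delta)^{nr}$. With probability $1-e^{-\Omega(n)}$, the stacked matrix of the $G_j$ has norm at most $\sqrt{2d}$. This extends the bound from the net to all frames.

To handle unequal singular values, we need one frame that works for all prefixes of a given $n\times k$ frame $U$. Let $U_j$ consist of its first $\min(16^j,k)$ columns, and put $f_j=4\delta\,4^j\sqrt d$. We build nested frames $\widehat U_j$ with errors
$$e_j=\|G(U_j)-\widehat U_j\|_2\le12f_j.$$
The case $j=0$ was just proved.

Given $\widehat U_j$, take a frame $[M,M']$ within $f_{j+1}$ of $G(U_{j+1})$, where $M$ has the width of $\widehat U_j$. Then
$$\|\widehat U_j^*M'\|_2\le\|\widehat U_j-M\|_2\le e_j+f_{j+1}.$$
Append to $\widehat U_j$ a polar factor of $(I-\widehat U_j\widehat U_j^*)M'$, chosen orthogonal to $\widehat U_j$. It lies within $\sqrt2\|\widehat U_j^*M'\|_2$ of $M'$, since $1-\cos\theta\le\sin^2\theta$ for each principal angle. So $e_{j+1}\le3(e_j+f_{j+1})\le12f_{j+1}$.

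The final frame $\widehat U$ has squared error $O(\delta^2rd)$ on its first $rd$ columns, for every $r$. Now write $X=U\operatorname{diag}(y)V^*$ with $y$ nonnegative and decreasing, and let $\Sigma=\operatorname{diag}(y)\otimes I_d/d$. Summation by parts gives
$$\|(G(U)-\widehat U)\Sigma^{1/2}\|_2^2=O(\delta^2)\|X\|_1,$$
and likewise for $V$. Hence $AX=G(U)\Sigma G(V)^*$ is within $O(\delta)\|X\|_1$ of $\widehat U\Sigma\widehat V^*$ in trace norm. The latter has trace norm $\|X\|_1$. □

### 6.2. Failure of nuclear norm minimization.

For vectors, consider $[I_N,\ \gamma\mathbf 1/N]$ with $\gamma<1$. It has the RIP-1 with $\epsilon=1-\gamma+2k/N$, yet $\ell_1$ minimization replaces its last column by a combination of the others. So the guarantee of [3] does require the additional hypothesis noted in [19]. For matrices we must also preserve the off-diagonal entries. We do so with a matrix whose spectrum barely changes when it is tensored with $I_N/N$. The resulting map has $m>n$ and a one-dimensional kernel.

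*Proof of Theorem 1.3.* Let $J\ge2$ and $0<\gamma<1$. Let $\mathcal H=\bigoplus_{j=0}^J(\mathbb R^N)^{\otimes j}$, and call the summands *levels*. Let $\sigma$ equal $N^{-j}I/J$ on each level $j<J$ and vanish on level $J$. Let $\tau$ equal $N^{-j}I/J$ on each level $j>0$ and vanish on level $0$. Both have trace $1$, and $\|\sigma^{1/2}-\tau^{1/2}\|_2^2=2/J$.

For $p\in\mathbb R^N$, let $S_p\xi=p\otimes\xi$ below level $J$, and let $S_p=0$ on level $J$. Then $\tau=\frac1N\sum_iS_{e_i}\sigma S_{e_i}^*$. For $u=(u_0,u')\in\mathbb R\oplus\mathbb R^N$, define
$$V_u=\sqrt\gamma\,u_0\tau^{1/2}+S_{u'}\sigma^{1/2},\qquad A(uv^*)=V_uV_v^*,$$
and extend $A$ linearly. The two terms of $V_u$ are orthogonal, so $\|V_u\|_2\le\|u\|_2$. Thus $A$ contracts the trace norm.

For the lower bound, let $X=\sum y_iu_iv_i^*$ be a singular value decomposition of rank at most $k$. Its singular vectors lie in $\mathbb R\oplus F$ for some subspace $F$ with $\dim F\le2k$. Let $P$ project onto the span of the ranges of the $S_p$ with $p\in F$. Then $\operatorname{tr}P\sigma\le2k/N$. For $u\in\mathbb R\oplus F$ and $\xi$ below level $J$, put
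$$T_u\xi=(S_{u'}\xi+u_0P^\perp\xi,\ u_0P\xi)\in\mathcal H\oplus\mathcal H .$$
Then $T_u^*T_v=\langle u,v\rangle I$, so $\sum_iy_iT_{u_i}\sigma T_{v_i}^*$ has trace norm exactly $\|X\|_1$. For unit $u$,
$$\|T_u\sigma^{1/2}-(V_u,0)\|_2\le(1-\sqrt\gamma)+\sqrt{2/J}+2\sqrt{k/N}=:\delta .$$
Hence $\|AX\|_1\ge(1-2\delta)\|X\|_1$. Choose $\gamma,J,N$ so that $2\delta\le\epsilon$.

Finally,
$$A\begin{pmatrix}x&q^*\\p&M\end{pmatrix}=\Big(M+\frac{\gamma x}NI\Big)\otimes\sigma+\sqrt\gamma\,S_p\sigma^{1/2}\tau^{1/2}+\sqrt\gamma\,\tau^{1/2}\sigma^{1/2}S_q^* .$$
The three terms preserve, raise and lower the level, respectively. So their sum vanishes exactly when $p=q=0$ and $M=-\gamma xI/N$.

The matrices with the same measurements as $X=\operatorname{diag}(1,0)$ are therefore $\operatorname{diag}(1-t,\ t\gamma I/N)$ for $t\in\mathbb R$. Their norm $|1-t|+\gamma|t|$ is minimized only at $t=1$, where the error is $1+\gamma$. □

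### 6.3. Failure of SSMP above one half.

On $k\times k$ matrices, let
$$AX=(1-\epsilon)X\ \oplus\ \frac\epsilon2\Big(X-\frac{\operatorname{tr}X}kI\Big).$$
This has the trace RIP-1 with constant $\epsilon$ at every order. Take $b=AI$, and let $W$ have rank one, with $\theta=|\operatorname{tr}W|$. Then $\|I-W\|_1\ge k-\theta$. Pinching along the range of $W$ gives $\|W-\frac{\operatorname{tr}W}kI\|_1\ge2(1-1/k)\theta$. Thus
$$\|b-AW\|_1\ge\|b\|_1+(2\epsilon-1-\epsilon/k)\,\theta .$$
If $\theta=0$ the inequality is strict, since the second block is nonzero. So for $\epsilon>1/2$ and large $k$, every rank-one update increases the residual, and SSMP stays at $0$. This completes Theorem 1.4.

## 7. CONCLUSION

Preserving the trace norm of low-rank matrices, to within a small absolute constant, suffices for robust recovery in polynomial time. This holds even on maps where nuclear norm minimization fails. Two gaps remain. Our algorithm is far from near-linear time, and its constant $\epsilon_0$ is far below the threshold $1/2$ of SSMP. We do not know whether polynomial-time recovery is possible for every $\epsilon<1/2$.
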